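# Bounding the Joint Wasserstein Distance between Domains, One Critic at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training data often comes from several partially labeled sources, and a model is expected to treat them alike. Andéol et al. (2021) showed that supervised losses and a domain critic together bound the joint Wasserstein distance between two such sources. They also stated a finite-sample bound on the resulting gap in prediction risk. In this paper, we simplify the proofs by fixing a single Lipschitz function and taking a supremum only at the end. The main theorem then follows in full from one linear identity. The risk bound follows from a tail estimate for one sum of independent variables, with no convergence theory for empirical measures and no minimum sample size. Its printed statement omits a scale hypothesis on which its original proof relies. We show that the statement is false without this hypothesis, prove it with the hypothesis, and give a version valid on every compact space.

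## 1. Introduction

When data is collected from several devices, sites or users, one would like a representation in which these domains look the same. Andéol, Kawakami, Wada, Kanamori, Müller and Montavon [1] measure such *domain invariance* by the Wasserstein distance between the joint distributions of features and labels. Their main theorem [1, Theorem 1] bounds this distance by three terms: the distance seen by a critic after missing labels have been imputed, and one imputation error per domain. They bound the imputation errors by regression or classification losses. A second theorem [1, Theorem 2] relates the empirical distance to the difference in risk between the domains.

The proofs in [1] chain together inequalities between distances. They use the triangle inequality for the Wasserstein distance, a lemma on mixtures, a comparison with total variation, Pinsker's inequality, and the concentration theorem of Bolley, Guillin and Villani [5].

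We work instead with one fixed critic, whose score is *linear* in the distributions. Mixtures then cancel exactly, and sampling errors are sums of independent variables. This gives the following.

1. The main theorem has a three-line proof with no intermediate lemma (Section 4). The only result cited is Kantorovich–Rubinstein duality, which [1] also takes as background. A one-paragraph alternative avoids even this (Supplementary Note B).
2. The risk bound has a short proof from the definitions, with a smaller error term and for all sample sizes (Section 5).

The original proof of the main theorem is already short, so the first saving is modest. The second is larger, since it removes the deepest ingredient of the theory. We cannot prove the risk bound exactly as printed, because that statement is false (Section 5.2).

## 2. Related work

### 2.1. Wasserstein Bounds between Domains

Redko et al. [14] and Shen et al. [15] bound the risk on a target domain using the distance between feature distributions. Courty et al. [8] use joint distributions with predicted labels. These works, like [1], pass to finite samples through [5]. The constant $\sqrt2$ and the sample size condition of [1, Theorem 2] already appear in [14], while [15] states the scale hypothesis explicitly. That a Lipschitz loss can itself serve as a critic is well known, see e.g. Wang and Mao [17, Theorem 4.4].

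We know of no proof of the main theorem other than the one in [1]. Ours rests on the classical fact that the 1-Wasserstein distance is a norm of the difference of two measures [16], which also underlies the mixture lemma of [1].

### 2.2. Empirical Wasserstein Distances

The empirical distance overestimates the true one in expectation [2, 13]. It also concentrates around its mean, by McDiarmid's inequality [18] or by tensorization of transport inequalities [4]. Combining these two facts is the shortest route we know from the literature to a valid risk bound of the form considered here. We therefore do not claim one-sided, dimension-free control as a new phenomenon. Our argument needs neither fact.

Testing an empirical supremum at a population optimizer is a standard device, used for example in [12]. In distributionally robust optimization, Gao [10] avoids dimension-dependent rates by studying the concentration of the loss instead of the empirical measure.

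### 2.3. Classical Tools

The exponential moment estimates below are due to Hoeffding [11] and to Bobkov and Götze [3]. The resulting tail bound for one Lipschitz function is noted in [4] and [5, Remark 1.2]. Our treatment of classification is a conditional form of the textbook derivation of Pinsker's inequality from Hoeffding's lemma [6, Chapter 4]. Composing couplings by discretization follows Clément and Desch [7]. We prove each of these ingredients where it is needed.

## 3. Domain Critics and Optimal Transport

Let $\mathcal Z$ be the representation space and $\mathcal Y$ the label space. As in [1], their product $\mathcal S=\mathcal Z\times\mathcal Y$ is compact, and the transport cost $c$ is its metric. All distributions and maps are Borel.

**Definition 1.** A *coupling* of distributions $\mu,\nu$ on $\mathcal S$ is the law of a pair $(A,B)$ with $A\sim\mu$ and $B\sim\nu$. The *Wasserstein distance* $W(\mu,\nu)$ is the infimum of $\mathbb E\,c(A,B)$ over all couplings. A *critic* is a 1-Lipschitz function $\varphi:\mathcal S\to\mathbb R$, and its *score* is
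$$\Delta_\varphi(\mu,\nu)=\mathbb E_\mu[\varphi]-\mathbb E_\nu[\varphi].$$

Taking expectations in $\varphi(A)-\varphi(B)\le c(A,B)$ shows that every critic satisfies
$$\Delta_\varphi(\mu,\nu)\le W(\mu,\nu).\tag{1}$$
Kantorovich–Rubinstein duality [16, Theorem 1.14] states that, for any two distributions on a compact metric space,
$$W(\mu,\nu)=\sup_{\varphi\text{ critic}}\Delta_\varphi(\mu,\nu).\tag{2}$$
We write $\mathrm{KL}(\nu\|\mu)=\mathbb E_\nu[\log(d\nu/d\mu)]$ if $\nu\ll\mu$, and $\mathrm{KL}(\nu\|\mu)=\infty$ otherwise.

## 4. Bounding the Wasserstein Distance by Supervised Losses

Let $\mathcal P^t,\mathcal Q^t$ be the true joint distributions of the two domains. We first separate the effect of imputing labels, and then express it through loss functions.

### 4.1. Handling Partially Labeled Data

Let $\mathcal P^f,\mathcal Q^g$ be obtained from $\mathcal P^t,\mathcal Q^t$ by keeping the features and replacing the labels with the outputs of predictors $f,g$. If fractions $\alpha,\beta\in[0,1]$ of the data are labeled, the learner sees
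$$\mathcal P=\alpha\mathcal P^t+(1-\alpha)\mathcal P^f,\qquad \mathcal Q=\beta\mathcal Q^t+(1-\beta)\mathcal Q^g.\tag{3}$$

**Theorem 1** (main theorem of [1]). *The true and imputed distributions satisfy*
$$W(\mathcal P^t,\mathcal Q^t)\le(1-\alpha)W(\mathcal P^t,\mathcal P^f)+W(\mathcal P,\mathcal Q)+(1-\beta)W(\mathcal Q^t,\mathcal Q^g).\tag{4}$$

The statement in [1] writes $\mathcal Q^f$ for the distribution it defines as $\mathcal Q^g$. The proof, in Supplementary Note A, integrates a critic against the identity
$$\mathcal P^t-\mathcal Q^t=(1-\alpha)(\mathcal P^t-\mathcal P^f)+(\mathcal P-\mathcal Q)-(1-\beta)(\mathcal Q^t-\mathcal Q^g),\tag{5}$$
which is a rearrangement of Eq. (3). No property of the four component distributions is used. With more than two domains, the theorem therefore applies to any pair, and also to one domain against the pooled data.

### 4.2. Passing to Regression and Classification Losses

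In regression, $\mathcal P^f$ is the law of $(z,f(z))$. In classification, $f$ supplies a conditional law $\mathcal P^f_{\mathcal Y|z}$ for the label. In both cases $z$ keeps its true marginal $\mathcal P^t_{\mathcal Z}$. Define
$$D_{\mathcal Y}=\sup_{z,y,y'}c\big((z,y),(z,y')\big)\le\operatorname{diam}(\mathcal S).$$

**Lemma 1.** *(a) In regression, with $c((z,y),(z,y'))=|y-y'|$,*
$$W(\mathcal P^t,\mathcal P^f)\le\mathbb E_{\mathcal P^t}|y-f(z)|.$$
*(b) In classification, if $K=\mathbb E_{z\sim\mathcal P^t_{\mathcal Z}}\,\mathrm{KL}(\mathcal P^t_{\mathcal Y|z}\|\mathcal P^f_{\mathcal Y|z})$ is finite,*
$$W(\mathcal P^t,\mathcal P^f)\le D_{\mathcal Y}\sqrt{K/2}.$$

The proof is in Supplementary Note A. Part (a) is [1, Lemma 2], and we keep its one-line argument. Part (b) implies [1, Lemma 3]. It needs no density for the features, and only distances between labels enter its constant. Inserting Lemma 1 for both domains into Eq. (4) gives the bound by supervised losses and a domain critic on which the method of [1] is based.

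## 5. Guarantees for a Domain Invariant Predictor

In this section $\mathcal Z,\mathcal Y$ are compact subsets of Euclidean spaces, and $c$ is the Euclidean distance. The loss $\mathcal L$ is $\kappa$-Lipschitz in each argument, with $\kappa>0$. This is the sense in which [1] uses its assumption of a symmetric $\kappa$-Lipschitz loss. The risk of $f$ under $\mu$ is $\mathcal R_\mu(f)=\mathbb E_\mu[\mathcal L(f(z),y)]$. Let $\widehat{\mathcal P}^t,\widehat{\mathcal Q}^t$ be the empirical distributions of independent i.i.d. samples of sizes $N_P,N_Q$, and put $\widehat W=W(\widehat{\mathcal P}^t,\widehat{\mathcal Q}^t)$.

### 5.1. Generalization Bounds

Theorem 2 of [1] makes the following assertion, where $d$ is the dimension of $\mathcal S$. For $d'>d$ and $\psi'<\sqrt2$ there is an $N_0$ such that, whenever $\min(N_P,N_Q)\ge N_0\max(\delta^{-(d'+2)},1)$, with probability at least $1-\delta$ all $\lambda$-Lipschitz $f$ satisfy
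$$|\mathcal R_{\mathcal Q^t}(f)-\mathcal R_{\mathcal P^t}(f)|\le\kappa\sqrt{\lambda^2+1}\left[\widehat W+\sqrt{\frac2{\psi'}\log\frac1\delta}\left(\frac1{\sqrt{N_P}}+\frac1{\sqrt{N_Q}}\right)\right].\tag{6}$$

The theorem of [5] quoted in its proof requires each distribution $\mu$ to satisfy, for some $\psi>\psi'$, the *transport inequality* $T_1(\psi)$:
$$W(\nu,\mu)\le\sqrt{\tfrac2\psi\,\mathrm{KL}(\nu\|\mu)}\qquad\text{for all distributions }\nu.$$
We make this hypothesis explicit, and add an alternative that can always be met.

**Theorem 2.** *Let $\psi>0$. Suppose that either $\mathcal P^t$ and $\mathcal Q^t$ satisfy $T_1(\psi)$, or $\psi\operatorname{diam}(\mathcal S)^2\le4$. Then for all $N_P,N_Q\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $\lambda$-Lipschitz $f:\mathcal Z\to\mathcal Y$ satisfy*
$$|\mathcal R_{\mathcal Q^t}(f)-\mathcal R_{\mathcal P^t}(f)|\le\kappa\sqrt{\lambda^2+1}\left[\widehat W+\sqrt{\frac2\psi\left(\frac1{N_P}+\frac1{N_Q}\right)\log\frac1\delta}\;\right].\tag{7}$$

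Since $\sqrt{a+b}\le\sqrt a+\sqrt b$, this gives Eq. (6) for every $0<\psi'\le\psi$, with no $N_0$ and no $d'$. In particular, the whole printed statement holds under $T_1(\sqrt2)$, and also whenever $\operatorname{diam}(\mathcal S)\le2^{3/4}$.

The proof is in Supplementary Note A. It rests on one observation: *the left side of Eq. (7) does not depend on the sample, and the right side does not depend on $f$.* For each $f$, failure means that the same random variable $\widehat W$ falls below some deterministic threshold. Such events are nested, so a bound for each single $f$ is already a bound for all $f$ at once.

### 5.2. The Need for a Scale Hypothesis

**Proposition 1.** *With compactness as the only assumption on the distributions, the assertion (6) is false, even if $N_0$ may depend on the distributions.*

A two-point example is given in Supplementary Note C. Rescaling the data rescales the fluctuations of $\widehat W$, but leaves the error term of Eq. (6) unchanged.

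**Remark 1.** Adding the hypothesis does not by itself repair the argument of [1]. That argument bounds $W(\mathcal P^t,\widehat{\mathcal P}^t)$ by a multiple of $N_P^{-1/2}$, which is impossible in general for $d\ge3$ [9]. Indeed, let $\mathcal P^t$ be uniform on a cube of side $a$. The balls of radius $r=\frac a2(2N_P)^{-1/d}$ around the sample points cover at most half of its mass. Hence $W(\mathcal P^t,\widehat{\mathcal P}^t)\ge r/2$ for every sample. Our proof never estimates this distance.

## 6. Comparison of the Proofs

| Result | Argument in [1] | Argument here |
|---|---|---|
| Main theorem | Triangle inequality for $W$, then two uses of a mixture lemma proved by duality | Identity (5) and one use of duality |
| Classification bound | Cited comparison with total variation, cited Pinsker inequality, and a chain rule with densities | Duality, Jensen's inequality, and Hoeffding's lemma (proved below) |
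| Risk bound | An optimal coupling, the triangle inequality for $W$, and two uses of [5], which rests on a quantitative Sanov theorem | Eq. (1) and a Chernoff bound for one critic (proved below) |

## 7. Conclusion

The main theorem of [1] is a linear identity tested against a critic. The accompanying risk bound, once its scale is specified, is a tail estimate for a single critic. Its uniformity over predictors comes from the nesting of the failure events, which is why neither the dimension nor a minimum sample size appears in the error term. The distance $\widehat W$ itself may still be large in high dimension, and our results do not change this.

---

# Supplementary Notes

## A. Proofs of the Bounds

**Proof of Theorem 1.** For every critic $\varphi$,
$$
\begin{aligned}
\Delta_\varphi(\mathcal P^t,\mathcal Q^t)
&=(1-\alpha)\Delta_\varphi(\mathcal P^t,\mathcal P^f)+\Delta_\varphi(\mathcal P,\mathcal Q)+(1-\beta)\Delta_{-\varphi}(\mathcal Q^t,\mathcal Q^g)\\
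&\le(1-\alpha)W(\mathcal P^t,\mathcal P^f)+W(\mathcal P,\mathcal Q)+(1-\beta)W(\mathcal Q^t,\mathcal Q^g).
\end{aligned}
$$
The first line is Eq. (5) and the second is Eq. (1). Take the supremum over $\varphi$ and use Eq. (2). ∎

The other two proofs share a classical estimate.

**Lemma 2** (Hoeffding [11]; Bobkov and Götze [3]). *Let $\mu$ be a distribution and $u$ a bounded measurable function. For $s\in\mathbb R$, put $\Lambda(s)=\log\mathbb E_\mu[e^{s(u-\mathbb E_\mu u)}]$.*

*(i) If $u$ takes values in an interval of length $D$, then $\Lambda(s)\le s^2D^2/8$.*

*(ii) If $u$ is a critic and $\mu$ satisfies $T_1(\psi)$, then $\Lambda(s)\le s^2/(2\psi)$.*

*Proof.* Let $\mu_s$ be the distribution with density $e^{s(u-\mathbb E_\mu u)-\Lambda(s)}$ with respect to $\mu$.

(i) We have $\Lambda(0)=\Lambda'(0)=0$. Also $\Lambda''(s)=\operatorname{Var}_{\mu_s}(u)\le D^2/4$, because $u$ stays within $D/2$ of the midpoint of the interval. Integrate twice.

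(ii) Put $H=\mathrm{KL}(\mu_s\|\mu)=s\Delta_u(\mu_s,\mu)-\Lambda(s)$. Then
$$\Lambda(s)\le|s|\,W(\mu_s,\mu)-H\le|s|\sqrt{2H/\psi}-H\le\frac{s^2}{2\psi}.$$
The three steps are Eq. (1) for $\pm u$, the hypothesis, and completing the square in $\sqrt H$. ∎

**Proof of Lemma 1.** (a) For $(z,y)\sim\mathcal P^t$, the pair $((z,y),(z,f(z)))$ gives a coupling with the stated cost.

(b) Fix a critic $\varphi$ and $s>0$. For given $z$, write $p=\mathcal P^t_{\mathcal Y|z}$, $q=\mathcal P^f_{\mathcal Y|z}$ and $u=\varphi(z,\cdot)$. Since $K<\infty$, the density $r=dp/dq$ exists for almost every $z$, and
$$
\begin{aligned}
s(\mathbb E_pu-\mathbb E_qu)-\mathrm{KL}(p\|q)
&=\mathbb E_p\log\big(e^{s(u-\mathbb E_qu)}/r\big)\\
&\le\log\mathbb E_q\,e^{s(u-\mathbb E_qu)}\\
&\le s^2D_{\mathcal Y}^2/8.
\end{aligned}
$$
The second line uses Jensen's inequality and $\mathbb E_p[h/r]\le\mathbb E_q[h]$ for $h\ge0$. The third is Lemma 2(i). Averaging over the common marginal of $z$ gives
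$$\Delta_\varphi(\mathcal P^t,\mathcal P^f)\le K/s+sD_{\mathcal Y}^2/8.$$
The infimum of the right side over $s>0$ is $D_{\mathcal Y}\sqrt{K/2}$, and Eq. (2) concludes. ∎

**Proof of Theorem 2.** Put $v=\psi^{-1}(1/N_P+1/N_Q)$ and $\varepsilon=\sqrt{2v\log(1/\delta)}$. Denote the sample points by $A_i\sim\mathcal P^t$ and $B_j\sim\mathcal Q^t$.

*One critic.* Fix a critic $\varphi$, and let
$$X=\Delta_\varphi(\mathcal P^t,\mathcal Q^t)-\Delta_\varphi(\widehat{\mathcal P}^t,\widehat{\mathcal Q}^t)=\sum_{i=1}^{N_P}\frac{\mathbb E\varphi(A_i)-\varphi(A_i)}{N_P}+\sum_{j=1}^{N_Q}\frac{\varphi(B_j)-\mathbb E\varphi(B_j)}{N_Q}.$$
Under either hypothesis, Lemma 2 gives $\Lambda(s)\le s^2/(2\psi)$ for $u=\varphi$ on both domains. By independence, $\mathbb E\,e^{sX}\le e^{s^2v/2}$. With $s=\varepsilon/v$,
$$\Pr\big[\widehat W+\varepsilon<\Delta_\varphi(\mathcal P^t,\mathcal Q^t)\big]\le\Pr[X>\varepsilon]\le e^{-s\varepsilon+s^2v/2}=\delta.\tag{8}$$
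The first step is Eq. (1) for the empirical distributions, and the second is Markov's inequality.

*All critics.* Choose deterministic critics $\varphi_k$ whose scores $\Delta_{\varphi_k}(\mathcal P^t,\mathcal Q^t)$ are nondecreasing and tend to $G=\sup_\varphi\Delta_\varphi(\mathcal P^t,\mathcal Q^t)$. The corresponding events on the left of Eq. (8) increase to $\{\widehat W+\varepsilon<G\}$. Hence $G\le\widehat W+\varepsilon$ with probability at least $1-\delta$.

*Losses are critics.* If $f$ is $\lambda$-Lipschitz, then
$$|\mathcal L(f(z),y)-\mathcal L(f(z'),y')|\le\kappa\big(\lambda\|z-z'\|+\|y-y'\|\big)\le\kappa\sqrt{\lambda^2+1}\;c\big((z,y),(z',y')\big),$$
where the last step is the Cauchy–Schwarz inequality. Both functions $\pm\mathcal L(f(z),y)/(\kappa\sqrt{\lambda^2+1})$ are therefore critics. So every such $f$ has risk gap at most $\kappa\sqrt{\lambda^2+1}\,G$, and Eq. (7) follows. ∎

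## B. The Main Theorem without Duality

This note is not needed for the proofs above. It shows that Theorem 1 also follows directly from Definition 1, so that it does not depend on the depth of Eq. (2).

Take any couplings $\pi_1$ of $(\mathcal P^t,\mathcal P^f)$, $\pi_2$ of $(\mathcal P,\mathcal Q)$, and $\pi_3$ of $(\mathcal Q^g,\mathcal Q^t)$. Write $I_\mu$ for the law of $(A,A)$ with $A\sim\mu$. Then
$$\gamma_1=\alpha I_{\mathcal P^t}+(1-\alpha)\pi_1,\qquad\gamma_3=\beta I_{\mathcal Q^t}+(1-\beta)\pi_3$$
couple $(\mathcal P^t,\mathcal P)$ and $(\mathcal Q,\mathcal Q^t)$ respectively. By compactness, partition $\mathcal S$ into finitely many Borel cells of diameter at most $\eta$.

Draw $(U,V)\sim\pi_2$. Then draw $(A,U')$ from $\gamma_1$ conditioned on $U'$ lying in the cell of $U$, and $(V',B)$ from $\gamma_3$ conditioned on $V'$ lying in the cell of $V$. Since $U\sim\mathcal P$ and $V\sim\mathcal Q$, the conditioning events almost surely have positive probability. Summing over cells gives $(A,U')\sim\gamma_1$ and $(V',B)\sim\gamma_3$. Thus $A\sim\mathcal P^t$ and $B\sim\mathcal Q^t$, and
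$$
\begin{aligned}
W(\mathcal P^t,\mathcal Q^t)\le\mathbb E\,c(A,B)
&\le\mathbb E\big[c(A,U')+c(U,V)+c(V',B)\big]+2\eta\\
&=(1-\alpha)\int c\,d\pi_1+\int c\,d\pi_2+(1-\beta)\int c\,d\pi_3+2\eta.
\end{aligned}
$$
Let $\eta\to0$ and take the infimum over the three couplings. ∎

## C. A Counterexample without the Scale Hypothesis

**Proof of Proposition 1.** Let $\mathcal Z=[0,8]$ and $\mathcal Y=[-8,8]$. Let $\mathcal P^t$ be uniform on $\{(0,0),(8,8)\}$, and let $\mathcal Q^t$ be the point mass at $(0,0)$. Take $f(z)=-z$ and $\mathcal L(y,y')=|y-y'|$, so that $\kappa=\lambda=1$ and the risk gap equals $8$. Choose $\psi'=1$, $\delta=e^{-4}$ and $N_P=N_Q=N$.

If $\hat p$ is the fraction of the first sample located at $(8,8)$, then $\widehat W=8\sqrt2\,\hat p$. Eq. (6) becomes
$$8\le16\,\hat p+8/\sqrt N,$$
which fails exactly when $\sqrt N(1-2\hat p)>1$. By the central limit theorem, $\sqrt N(1-2\hat p)$ converges in law to a standard normal variable. The failure probability therefore tends to a limit greater than $0.15$, whereas $\delta<0.02$. The assertion thus fails for all sufficiently large $N$, whatever the value of $N_0$. ∎
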